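# A counting argument for approximating the partial vertex cover problem in hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a hypergraph with $m$ edges, each of size at most $l$, $l\ge2$, and with maximum vertex degree $\Delta$. The $k$-partial vertex cover problem asks for a smallest vertex set meeting at least $k$ edges. El Ouali, Fohlin and Srivastav gave three approximation ratios below $l$ for this problem, using randomized rounding of a linear program (LP) and three concentration inequalities. We show by one counting argument and one induction that the deterministic local ratio algorithm of Bar-Yehuda has ratio $l\Delta/(\Delta+l-1)$, for all $k$ and all non-negative vertex weights. This strengthens two of their results and removes their restriction $k\ge m/4$, which they posed as an open problem. It also gives their remaining ratio $l(1-\frac{l-1}{4\Delta})$ for $l\le3\Delta+1$. With the help of the greedy algorithm we obtain that ratio for $l\le4\Delta-1-\ln\Delta$, and for $k\ge6\Delta^3$ even relative to the LP optimum. The LP bound was originally stated for all $l\le4\Delta$. We show that it is false for $4\Delta-c\ln\Delta\le l\le4\Delta$, for every fixed $c\in(0,1)$ and all large $\Delta$.

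**Keywords** Approximation algorithms · Hypergraphs · Partial vertex cover · Local ratio · Integrality gap

## 1 Introduction

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph with $n$ vertices and $m$ non-empty edges, and let $1\le k\le m$. A *$k$-partial vertex cover*, or *$k$-cover* for short, is a set of vertices that meets at least $k$ edges. We write $\mathrm{Opt}$ for the least size of a $k$-cover and $\mathrm{Opt}^*$ for the value of the standard LP relaxation. The case $k=m$ is the hitting set problem.

Throughout, $l\ge2$ is an upper bound on the edge size, $\Delta$ is the maximum vertex degree, and $D\ge\Delta$ is the largest number of edges meeting one edge, that edge included. We put

$$\rho:=\frac{l\Delta}{\Delta+l-1}=l\Big(1-\frac{l-1}{\Delta+l-1}\Big),\qquad \sigma:=l\Big(1-\frac{l-1}{4\Delta}\Big),\qquad h:=\sum_{i=1}^{\Delta}\frac1i\le1+\ln\Delta .$$

### 1.1 Previous work

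Ratio $l$ is achieved by the local ratio algorithm of Bar-Yehuda (2001) and by the primal-dual algorithm of Gandhi et al. (2004); see also Fujito (2000). The greedy algorithm has ratio $h$ (Slavík 1997).

For graphs of bounded degree, Gandhi et al. (2004) reached $2-\Theta(1/\Delta)$ by randomized rounding. Srinivasan (2001) sped this up by dependent rounding, and Halperin and Srinivasan (2002) improved the ratio for large $\Delta$. For $k=m$, bounds sharper than ours are known (Saket and Sviridenko 2012).

El Ouali, Fohlin and Srivastav (2014), henceforth EFS, carried randomized rounding over to partial covers in hypergraphs. Their Theorems 4, 5 and 6 state the following bounds for the computed $k$-cover $C$, with success probabilities $2/3$, $7/15$ and $3/5$, respectively.

- **(A)** $|C|\le\sigma\,\mathrm{Opt}^*$, if $\mathcal H$ is $l$-uniform, $l$ and $\Delta$ are constant, and $2\le l\le4\Delta$.
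- **(B)** $|C|\le l\big(1-\frac1{6D}\big)\mathrm{Opt}$, if $l\ge3$ and $D$ is constant.
- **(C)** $|C|\le l\big(1-\frac{2-\sqrt3}{6\Delta}\big)\mathrm{Opt}$, if $l\ge3$, $\Delta$ is constant and $k\ge m/4$.

They ask whether a ratio $l(1-c/\Delta)$, with a constant $c>0$, is also possible for $k<m/4$.

In (A), instances with $k<32\Delta^4$ are solved by enumeration. For these the bound has to be read with $\mathrm{Opt}$ in place of $\mathrm{Opt}^*$, since $k=1$ already gives $\mathrm{Opt}/\mathrm{Opt}^*=\Delta$.

### 1.2 Our contribution

We prove that Bar-Yehuda's algorithm has ratio $\rho$ (Theorem 1). The proof uses no linear programming, probability or enumeration, and no parameter has to be constant. Comparing fractions then gives the ratios (B) and (C) for every $k$, and the ratio $\sigma$ for $l\le3\Delta+1$.

The algorithm, its weight function and the bound $lk$ on the weight of a minimal $k$-cover are due to Bar-Yehuda (2001). The induction is the usual local ratio argument (Bar-Yehuda and Even 1985). What we add is that a minimal cover $C$ stays below $lk$ by at least $(l-1)|C|$, because each of its vertices has edges that no other vertex of $C$ meets. We are not aware of an earlier statement of the resulting ratio.

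Statement (A) cannot be proved as printed, because it is false for $l$ close to $4\Delta$. We prove it, including the comparison with $\mathrm{Opt}^*$, for $2\le l\le4\Delta-h$ (Theorem 2). We disprove it for $l=4\Delta$ whenever $\Delta\ge2$, and for all but $o(\ln\Delta)$ of the values $4\Delta-h<l\le4\Delta$ as $\Delta\to\infty$ (Proposition 1). We do not settle it for those $o(\ln\Delta)$ values.

Finally, EFS phrase their theorems for one particular randomized algorithm. For completeness we give a short, separate proof of (A)–(C) for that algorithm, when its rounding parameter is admissible and $k\ge48\Delta^5$ (Theorem 3).

### 1.3 Outline of the paper

Section 2 fixes notation. Sections 3 and 4 contain the whole proof of the main result and use only Sect. 2.1. Section 5 treats the LP bound (A) and its range of validity. Section 6, on which nothing else depends, treats the randomized algorithm.

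## 2 Preliminaries and definitions

### 2.1 Graph-theoretical notions

Let $d(v)$ be the number of edges containing $v$. For a function $w$ on $V$ and $X\subseteq V$ we write $w(X)=\sum_{v\in X}w(v)$. A $k$-cover is *minimal* if removing any one of its vertices leaves a set that is not a $k$-cover. In recursive calls we allow $k\le0$, and then $\emptyset$ is the only minimal $k$-cover.

The hypergraph $\mathcal H-u$ arises by deleting the vertex $u$ and all edges containing it. For $X\subseteq V\setminus\{u\}$,

$$X\cup\{u\}\text{ is a }k\text{-cover of }\mathcal H\iff X\text{ is a }(k-d(u))\text{-cover of }\mathcal H-u. \tag{1}$$

The numbers $l$ and $\Delta$ remain upper bounds on edge sizes and degrees under deletion, and we keep them fixed in all inductions.

### 2.2 Fractional covers

A *fractional $k$-cover* is a pair $x\in[0,1]^V$, $z\in[0,1]^{\mathcal E}$ with

$$x(E)\ge z_E\quad(E\in\mathcal E),\qquad\sum_{E\in\mathcal E}z_E\ge k,$$

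and $\mathrm{Opt}^*$ is the minimum of $x(V)$ over these pairs. Adding the constraints gives

$$\sum_{v\in V}d(v)x_v\ge k,\qquad\text{and hence}\qquad\mathrm{Opt}^*\ge k/\Delta. \tag{2}$$

A fractional $k$-cover of $\mathcal H$ restricts to a fractional $(k-d(u))$-cover of $\mathcal H-u$, since the deleted edges contribute at most $d(u)$ to $\sum_E z_E$.

## 3 The algorithm and the weight of minimal covers

### 3.1 The algorithm

The following is the algorithm of Bar-Yehuda (2001), written so that each call deletes one vertex. For the unweighted problem it is started with $w\equiv1$.

> **Algorithm 1: LR$(\mathcal H,k,w)$**
>
> **Input:** a hypergraph $\mathcal H$, an integer $k\le m$ and rational vertex weights $w\ge0$
>
> **Output:** a $k$-cover $C$
>
> 1. If $k\le0$, return $\emptyset$.
> 2. Put $\delta(v):=\min\{d(v),k\}$. Among the vertices with $\delta(u)>0$ choose $u$ minimizing $t:=w(u)/\delta(u)$. Put $w':=w-t\delta$, so that $w'\ge0$ and $w'(u)=0$.
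> 3. Compute $C':=\mathrm{LR}(\mathcal H-u,\,k-d(u),\,w')$.
> 4. Return $C'$ if it is a $k$-cover of $\mathcal H$. Otherwise return $C'\cup\{u\}$.

There are at most $n$ recursive calls. Weights never increase, and each call multiplies their common denominator by at most $\Delta$. The running time is therefore polynomial.

**Lemma 1** *The output $C$ is a minimal $k$-cover.*

*Proof* This is clear for $k\le0$. Otherwise, by induction, $C'$ is a minimal $(k-d(u))$-cover of $\mathcal H-u$. By (1), $C'\cup\{u\}$ is a $k$-cover from which no vertex of $C'$ can be removed. Step 4 removes $u$ exactly when this is possible. □

### 3.2 Counting private edges

**Lemma 2** *Let $k\ge1$ and $\delta(v)=\min\{d(v),k\}$.*

(i) *Every $k$-cover $O$ satisfies $\delta(O)\ge k$.*

(ii) *Every minimal $k$-cover $C$ satisfies $\delta(C)\le\rho k$.*

*Proof* (i) Either some $v\in O$ has $\delta(v)=k$, or $\delta(O)=\sum_{v\in O}d(v)\ge k$.

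(ii) We claim that

$$\delta(C)\le lk-(l-1)|C|. \tag{3}$$

If $|C|=1$, then $\delta(C)\le k\le lk-(l-1)$. So let $|C|\ge2$, and let $C$ meet exactly $k+s$ edges, where $s\ge0$. Call an edge *private* if it contains exactly one vertex of $C$. By minimality, every vertex of $C$ lies in at least $s+1$ private edges. Any other edge contains at most $l$ vertices of $C$. Therefore

$$\delta(C)\le\sum_{E\in\mathcal E}|E\cap C|\le l(k+s)-(l-1)(s+1)|C|\le lk-(l-1)|C|,$$

where the last step uses $(l-1)|C|\ge2(l-1)\ge l$. This proves (3).

Since $|C|\ge\delta(C)/\Delta$, inequality (3) gives $\big(1+\frac{l-1}{\Delta}\big)\delta(C)\le lk$, which is (ii). □

## 4 Analysis for arbitrary $l$, $\Delta$ and $k$

**Theorem 1** *Let $\mathcal H$ have edge size at most $l$, $l\ge2$, and vertex degree at most $\Delta$. For all $k\le m$ and all weights $w\ge0$, Algorithm 1 returns a $k$-cover $C$ such that*

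$$w(C)\le\frac{l\Delta}{\Delta+l-1}\,w(O)\qquad\text{for every }k\text{-cover }O.$$

*Proof* We use induction on $k$, the case $k\le0$ being trivial. By (1), $O\setminus\{u\}$ is a $(k-d(u))$-cover of $\mathcal H-u$. As $w'(u)=0$, the induction hypothesis gives

$$w'(C)=w'(C')\le\rho\,w'(O).$$

Lemmas 1 and 2 give $\delta(C)\le\rho k\le\rho\,\delta(O)$. Since $w=w'+t\delta$ with $t\ge0$, we obtain $w(C)\le\rho\,w(O)$. □

**Corollary 1** *For every $l\ge2$ and $k\le m$, the output of Algorithm 1 with $w\equiv1$ satisfies*

$$|C|\le l\Big(1-\frac1{2\Delta}\Big)\mathrm{Opt}\le l\Big(1-\frac1{2D}\Big)\mathrm{Opt}.$$

*If $l\le3\Delta+1$, it also satisfies $|C|\le\sigma\,\mathrm{Opt}$.*

*Proof* We have $\frac{l-1}{\Delta+l-1}\ge\frac1{\Delta+1}\ge\frac1{2\Delta}\ge\frac1{2D}$. If $l\le3\Delta+1$, then $\Delta+l-1\le4\Delta$, so $\rho\le\sigma$. □

The first assertion improves (B) and (C), and answers the question of EFS with $c=1/2$.

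## 5 Comparison with the LP optimum

### 5.1 The range $l\le4\Delta-h$

The induction of Theorem 1 also applies to fractional covers, up to an additive term.

**Lemma 3** *The output of Algorithm 1 with $w\equiv1$ satisfies $|C|\le\rho\,\mathrm{Opt}^*+\Delta$.*

*Proof* We show by induction on $k$ that $w(C)\le\rho\sum_vw(v)x_v+\Delta$ for all weights $0\le w\le1$ and all fractional $k$-covers $(x,z)$.

If $k\le\Delta$, then $w(C)\le|C|\le\Delta$, because each call lowers $k$ and adds at most one vertex. If $k>\Delta$, then $\delta=d$, so Lemmas 1 and 2 and (2) give $\delta(C)\le\rho\sum_v\delta(v)x_v$. The induction hypothesis, applied to the restriction of $(x,z)$ to $\mathcal H-u$, gives $w'(C)=w'(C')\le\rho\sum_vw'(v)x_v+\Delta$. Now use $w=w'+t\delta$. □

For large $l$ we use the greedy algorithm. It repeatedly takes a vertex lying in the most uncovered edges, until $k$ edges are covered. The next lemma is the classical analysis (Lovász 1975; Slavík 1997) in the form we need.

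**Lemma 4** *The greedy algorithm returns a $k$-cover of size at most $h\tau$, where $\tau:=\max\{1,\mathrm{Opt}^*\}$.*

*Proof* Consider a step before which $r\ge1$ more edges have to be covered. The remaining hypergraph has a fractional $r$-cover of value at most $\tau$. By (2), the step covers $g\ge r/\tau$ new edges, so $a:=\min\{g,r\}\ge\lceil r/\tau\rceil$.

Spread the unit cost of this step evenly over the interval $(r-a,r]$. The density at a point $y$ is then at most $1/\lceil y/\tau\rceil$. The intervals of all steps partition $(0,k]$, and $k\le\Delta\tau$. Hence the number of steps is at most $\int_0^{\Delta\tau}dy/\lceil y/\tau\rceil=h\tau$. □

**Theorem 2** *Let $\mathcal H$ have edge size at most $l$ and maximum vertex degree $\Delta$, where $2\le l\le4\Delta-h$. A deterministic polynomial-time algorithm finds a $k$-cover $C$ with $|C|\le\sigma\,\mathrm{Opt}$. If $k\ge6\Delta^3$, and in particular if $k\ge32\Delta^4$, then also $|C|\le\sigma\,\mathrm{Opt}^*$.*

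*Proof* For $l\le2\Delta$ use Algorithm 1. Corollary 1 gives the first bound. Moreover,

$$\sigma-\rho=l(l-1)\Big(\frac1{\Delta+l-1}-\frac1{4\Delta}\Big)\ge2\Big(\frac1{3\Delta}-\frac1{4\Delta}\Big)=\frac1{6\Delta}.$$

If $k\ge6\Delta^3$, then $\mathrm{Opt}^*\ge6\Delta^2$ by (2). Thus $(\sigma-\rho)\mathrm{Opt}^*\ge\Delta$, and Lemma 3 gives the second bound.

For $l\ge2\Delta+1$ use the greedy algorithm. In this range $\sigma=l(4\Delta+1-l)/(4\Delta)$ decreases with $l$, so

$$\sigma\ge\frac{(4\Delta-h)(h+1)}{4\Delta}=h+1-\frac{h(h+1)}{4\Delta}\ge h.$$

The last step holds because $h(h+1)\le(1+y)(2+y)\le4e^y$ for $y=\ln\Delta\ge0$. Both bounds now follow from Lemma 4, since $\tau\le\mathrm{Opt}$ always, and $\tau=\mathrm{Opt}^*$ for $k\ge\Delta$. □

### 5.2 Counterexamples near $l=4\Delta$

**Proposition 1** *In each of the following cases there are $l$-uniform hypergraphs of maximum degree $\Delta$, with $k=m$ arbitrarily large, for which $\mathrm{Opt}>\sigma\,\mathrm{Opt}^*$. Hence no algorithm satisfies (A) in these cases.*

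(i) *$\Delta\ge2$ and $l=4\Delta$.*

(ii) *$c\in(0,1)$ is fixed, $\Delta$ is sufficiently large, and $4\Delta-c\ln\Delta\le l\le4\Delta$.*

*Proof* Let $k=m$. Filling every edge up to size $l$ with new vertices of degree one preserves $\mathrm{Opt}$, does not increase $\mathrm{Opt}^*$, and makes repeated edges distinct. Taking disjoint copies multiplies both optima by the same number. So it suffices to give one example with maximum degree $\Delta$ and edges of size less than $l$.

(i) Here $\sigma=1$. The disjoint union of a triangle and a star with $\Delta$ edges has $\mathrm{Opt}=3$ and $\mathrm{Opt}^*\le5/2$.

(ii) We use a standard random construction. Fix an integer $q$ with $\frac{q-1}{q+3}>c$. On $N=(q+2)\Delta$ vertices choose $\Delta$ edges independently and uniformly among the $\Delta$-element sets. The vector $x\equiv1/\Delta$ shows that $\mathrm{Opt}^*\le q+2$.

Put $s=\lfloor(q-1)\ln\Delta\rfloor$, so that $s\le\Delta$ for large $\Delta$. A random edge misses a given $s$-element set with probability

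$$\prod_{i=0}^{s-1}\Big(1-\frac{\Delta}{N-i}\Big)\ge\Big(\frac q{q+1}\Big)^s\ge e^{-s/q}\ge\Delta^{-1+1/q}.$$

So the probability that some $s$-element set meets all edges is at most $N^s\exp(-\Delta^{1/q})$, which tends to $0$. Fix an outcome with $\mathrm{Opt}>s$, and add a disjoint star with $\Delta$ edges to make the maximum degree exactly $\Delta$. For large $\Delta$,

$$\frac{\mathrm{Opt}}{\mathrm{Opt}^*}\ge\frac{q-1}{q+3}\ln\Delta>1+c\ln\Delta\ge4\Delta+1-l\ge\sigma.\qquad\square$$

Replacing $\mathrm{Opt}^*$ by $\mathrm{Opt}$ does not restore the full range of (A) unless $\mathrm{NP}=\mathrm{RP}$. By the same padding, the case $\Delta=3$, $l=12$ would solve vertex cover exactly in graphs of maximum degree three, which is NP-hard (Garey et al. 1976).

The discrepancy arises in Proposition 3 of EFS, which is used to assume $l\,\mathrm{Opt}^*\le k$. For the excluded instances it provides a ratio below $l$, but not the ratio $\sigma$. By (2), every instance with $l>\Delta$ is excluded.

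## 6 Analysis of the randomized algorithm

The algorithm of EFS, which extends that of Gandhi et al. (2004), starts from an optimal fractional $k$-cover $(x,z)$. It needs an *admissible* parameter, meaning an $\epsilon\in(0,1)$ with $\lambda:=l(1-\epsilon)\ge1$. Each vertex $v$ is selected independently with probability $p_v=\min\{1,\lambda x_v\}$. Suppose that $Y$ vertices are selected and that they meet $W$ edges. If $W<k$, at most $k-W$ further vertices are added to obtain a $k$-cover $C$.

For (A), EFS take $\epsilon=l\,\mathrm{Opt}^*/(2k)$, which by (2) can be admissible only if $l<2\Delta$. For (B) and (C) they take $\epsilon=b\,\mathrm{Opt}^*/k$ with $b=1+\frac1{3D}$ and $b=1+\frac1{3\Delta}$, respectively.

**Theorem 3** *Let $k\ge48\Delta^5$ and let $\epsilon=b\,\mathrm{Opt}^*/k$ be admissible. With probability at least $2/3$,*

(i) *$|C|\le\sigma\,\mathrm{Opt}^*$, if $b=l/2$;*

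(ii) *$|C|\le l\big(1-\frac1{4\Delta}\big)\mathrm{Opt}^*$, if $l\ge3$ and $1\le b\le4/3$.*

*Proof* The estimate of the mean follows EFS. An edge $E$ containing a vertex with $p_v=1$ is always met. For any other edge, pad the product below with factors $1$ until it has $l$ factors. By the arithmetic-geometric mean inequality and convexity in $z_E$, the edge is missed with probability

$$\prod_{v\in E}(1-\lambda x_v)\le\big(1-(1-\epsilon)z_E\big)^l\le\big(1-(1-\epsilon)z_E\big)^2\le1-(1-\epsilon^2)z_E.$$

Thus $\mathbb E(W)\ge(1-\epsilon^2)k$. Now $|C|\le\max\{Y,\,Y+k-W\}$, and by (2) both variables have mean at most

$$\lambda\,\mathrm{Opt}^*+\epsilon^2k=\Big(l-b(l-b)\frac{\mathrm{Opt}^*}{k}\Big)\mathrm{Opt}^*\le\Big(l-\frac{b(l-b)}{\Delta}\Big)\mathrm{Opt}^*.$$

Let $X_v$ indicate that $v$ is selected. Changing one $X_v$ changes either variable by at most $\Delta$. When the $X_v$ are exposed one at a time, the martingale increments therefore have the form $(X_v-p_v)g_v$ with $|g_v|\le\Delta$. The increments are uncorrelated, so both variances are at most $\Delta^2\sum_vp_v\le\Delta^2l\,\mathrm{Opt}^*$.

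By Chebyshev's inequality, the probability that either variable exceeds its mean by more than $l\,\mathrm{Opt}^*/(4\Delta)$ is at most

$$\frac{32\Delta^4}{l\,\mathrm{Opt}^*}\le\frac{16\Delta^5}{k}\le\frac13.$$

Outside this event, $|C|\le\big(l-\frac{b(l-b)}\Delta+\frac l{4\Delta}\big)\mathrm{Opt}^*$. Finally, $b(l-b)=l^2/4$ in case (i), and $b(l-b)\ge l/2$ in case (ii). □

Part (ii) implies the bounds (B) and (C). Our cut-off $48\Delta^5$ differs from those of EFS, but it is constant for constant $\Delta$, so smaller $k$ can be solved by enumeration as in their paper.

## 7 Further work

Statement (A) remains open for $o(\ln\Delta)$ values of $l$ just above $4\Delta-h$. Deciding it there requires lower-order terms of the integrality gap. It would also be interesting to know whether a different weight function in Algorithm 1 reaches, for every $k$, the ratio that Saket and Sviridenko (2012) obtain for $k=m$.
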